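# Clustering with Overlapping Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the split-and-merge model of Balcan and Blum, an algorithm searches for a partition of the data, but the clusters it proposes along the way may or may not be allowed to overlap. We ask whether this choice matters, and show that for polynomial-time algorithms it does. With overlap, any efficient learner that needs at most $M$ counterexamples yields an efficient algorithm that divides $m$ points into their two target clusters with $O(M^3+M^2\log m)$ queries. This applies, for example, to halfspaces in high dimension. Without overlap, and assuming that noisy linear equations over large fields are hard, there is a simple learnable class for which every efficient algorithm needs $m^{1-\epsilon}$ queries. The upper bound extends to any fixed number of clusters if the learner can do without the labels of its counterexamples. For ordinary learners, no black-box extension to three clusters is possible.

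## 1 Introduction

A person who is shown a wrong clustering can often say what kind of error it makes more easily than where the error is. Balcan and Blum [5] built a query model on this observation. An algorithm proposes a clustering of $m$ points. A user, who has a target partition into $k$ clusters in mind, accepts it or makes one of two requests:

**Split:** The user names a proposed cluster that meets more than one target cluster.

**Merge:** The user names two proposed clusters whose union lies inside one target cluster.

The user chooses the request adversarially, and never says which points are misplaced.

The model leaves one detail open: must a proposal be a partition, or may its clusters overlap? Balcan and Blum use both conventions. They cluster disjunctions over $n$ variables with $O(n)$ overlapping proposals, and then with $O(n^2)$ disjoint ones. Their general algorithm, which is not efficient, uses only partitions. This suggests that overlap is a convenience that can be removed at a modest price. In this paper we ask whether that is true. *Can an efficient algorithm do anything with overlapping proposals that it cannot do with partitions?*

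An example shows why it might. Suppose one target cluster consists of the data points in an unknown subspace $V\subset\mathbb F^n$, and the other consists of the rest. Suppose we know a point $z\notin V$, and two points $a,a'$ at least one of which is in $V$. We would like to name a point of $V$. Starting from $W=\{0\}$, we propose the data points in $W$ as one cluster, together with a cluster $\{z,a,x\}$ for every data point $x\notin W$. Any merge request involves one of the triples, so it shows that $a\notin V$ and hence $a'\in V$. If the user splits $\{z,a,x\}$, we replace $W$ by the span of $W$ and $x$. When $a\notin V$, this keeps $W$ inside $V$. So if the user ever splits the cluster of $W$, or if $W$ comes to contain $z$, then $a\in V$. Either way we have an answer within $n$ queries. The point $a$ acts as a *guard*: since it lies in every triple, the user cannot merge without revealing its label.

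Our main results are as follows.

1. Let $k=2$, and suppose one target cluster belongs to a class that is efficiently learnable from equivalence queries with at most $M$ counterexamples. With overlap, we can cluster efficiently with $O(M^3+M^2\log m)$ queries. In particular, two clusters separated by a halfspace over $\{0,1\}^n$ can be found in polynomial time with $\mathrm{poly}(n)$ queries.
2. For any $k$, a learner that needs only to be shown a misclassified point, without its label, yields a clustering algorithm with $O((M+1)^{2k}(M+k\log m))$ queries.
3. Overlap is necessary. For a hyperplane in $\mathbb F_q^{n+1}$ and its complement, the first result gives $O(n^3+n^2\log m)$ queries. Under the Learning Parity with Noise assumption over $\mathbb F_q$, an efficient algorithm that proposes partitions needs $m^{1-\epsilon}$ queries, where $m$ is an arbitrarily large polynomial in $n$. If each point may lie in $\Delta$ clusters, it still needs $m^{1-\epsilon}/\Delta$.
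4. The first result has no black-box extension to $k=3$. We give an efficiently learnable class for which efficient algorithms in the generic group model need $\Omega(m/\log m)$ queries, even with overlap.

Since $m$ queries always suffice (start from singletons and obey the merge requests), both lower bounds are close to the largest possible.

### 1.1 Related work and motivation

When running time is ignored, any finite class $C$ can be clustered with $O(k^3\log|C|)$ disjoint proposals [5]. Awasthi and Zadeh [4] improved this to $O(k\log|C|)$, and Emamjomeh-Zadeh and Kempe [6] obtained such a bound in a framework that tolerates incorrect feedback. These algorithms count or sample the clusterings consistent with past requests, and a learning algorithm for $C$ provides no evident way to do so. Their bounds imply that the gap in our third result is purely computational.

Efficient algorithms have been found one class at a time: for intervals, disjunctions and a bounded number of conjunctions [5], for rectangles [4], and for linear functionals and real hyperplanes [11]. Awasthi, Balcan and Voevodski [3] give efficient algorithms under stability assumptions on the data. The work closest to ours is that of Lelkes and Reyzin [11], who also prove cryptographic hardness of clustering for threshold circuits, formulas and automata. Those classes are hard to learn as well. Our interest is in classes that are easy to learn, and we know of no earlier general reduction from efficient clustering to efficient learning in this model. Overlapping *targets*, studied with other queries in [8], are a different matter; our targets are always partitions.

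## 2 Notation and Definitions

Let $S$ be a set of $m\ge2$ points. We describe the target by a labeling $y:S\to\{1,\dots,k\}$, whose nonempty level sets are the target clusters. A set is *pure* if $y$ is constant on it. A *proposal* is a family of distinct nonempty sets whose union is $S$. It has *overlap* $\Delta$ if no point lies in more than $\Delta$ of them, so partitions have overlap 1. A split request is legal if the named cluster is not pure. A merge request is legal if the union of the two named clusters is pure. The only proposal with no legal request is the target, and when it is proposed the user accepts and the algorithm stops. Each proposal counts as one query.

As in [5], the target is in class $C$ if each of its clusters is $c\cap S$ for some $c\in C$. An algorithm is *efficient* if its running time is polynomial in the bit length of $S$. Our algorithms are deterministic. Our lower bounds hold for randomized algorithms that, for every dataset, target and user, reach the target within the stated number of queries with probability at least $1/2$. Logarithms are base 2.

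A *learner with bound $M$* for $C$ is a deterministic equivalence query algorithm [1, 12] that receives at most $M\ge1$ counterexamples on any $c\in C$. Its hypotheses need not belong to $C$. It is efficient if they can be computed and evaluated in polynomial time and $M$ is polynomially bounded.

We also use a version for $k$ labels, with the feedback known as weak reinforcement [2]. A *label-free learner with bound $M$* for a family of labelings proposes hypotheses $h:S\to\{1,\dots,k\}$. In response it is given only a point $x$ with $h(x)\ne y(x)$, and it can receive at most $M$ such points for any $y$ in the family. For $k=2$, an ordinary learner is label-free, because a wrong prediction determines the right one.

We will sometimes give a learner points that are not true counterexamples. If it then fails or exceeds its time bound, we substitute an arbitrary hypothesis.

## 3 Removing Overlap

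We begin with the price at which overlap can always be removed. The argument is the one Balcan and Blum use for disjunctions. Let $\mathcal A$ be any clustering algorithm.

**Algorithm Make-Disjoint:**

- When $\mathcal A$ proposes $h_1,\dots,h_w$, propose the nonempty sets $g_i=h_i\setminus(h_1\cup\dots\cup h_{i-1})$.
- On a merge request, perform the merge and propose the result.
- On a request to split $g_i$, tell $\mathcal A$ to split $h_i$ and go on to its next proposal.

**Theorem 1.** *If $\mathcal A$ makes at most $Q$ queries, each with at most $w$ clusters, then Algorithm* **Make-Disjoint** *makes at most $wQ$ queries, each a partition.*

*Proof:* A merged cluster is pure, so every split request names some $g_i$. Since $g_i\subseteq h_i$, the request passed to $\mathcal A$ is legal. Each proposal of $\mathcal A$ leads to at most $w-1$ merges, followed by a split or by acceptance. When $\mathcal A$ proposes the target, so do we. □

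Overlap can therefore help substantially only when there are many clusters. The next two sections show that the factor $w$ is then nearly the best possible.

## 4 A General Upper Bound

We now turn a label-free learner $L$ with bound $M$ into a clustering algorithm. We would like to extract a counterexample to the current hypothesis from the user. A binary search gets as far as two points $a,a'$, at least one of which is misclassified. To decide between them, we assume that $a$ is classified correctly, use it as a guard, and run a new copy of $L$ under that assumption. Either the user confirms the assumption, or the new copy exceeds its bound and refutes it. The new copy may need guards for other labels, so the procedure is recursive.

The procedure takes lists $A_1,\dots,A_k$, each of at most two points. Its *assumption* is that every point of $A_j$ has label $j$, for all $j$. We call side $j$ *empty*, *open* or *guarded* according as $A_j$ has length 0, 1 or 2. Unless the user accepts a proposal, the procedure returns either **refuted** or **pure**$(j)$ for some $j$.

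**Algorithm Explore**$(A_1,\dots,A_k)$**:** Start a new copy of $L$ and perform Steps 1–4 a total of $M+1$ times. Then return **refuted**.

1. Let $h$ be the hypothesis of this copy, and let $H_j=\{x\in S:h(x)=j\}$. If some side $j$ is empty while $H_j\neq\emptyset$, choose any $a\in H_j$ and go to Step 3.
2. Initialize $R_j=H_j$ for open sides and $R_j=\emptyset$ for guarded sides. Repeatedly propose the clusters
$$A_j\cup R_j\cup\{x\}\qquad(1\le j\le k,\ x\in H_j).$$
A set that arises several times is proposed once and attributed to one pair $(j,x)$. Handle each request as follows.
   - (a) On a merge between different sides, return **refuted**.
   - (b) On a merge within a guarded side $j$, return **pure**$(j)$.
   - (c) On a split of cluster $(j,x)$ with $j$ guarded, select $x$ and go to Step 4.
   - (d) On a split of cluster $(j,x)$ with $j$ open, set $D_j=R_j\cup\{x\}$. On a merge within an open side $j$, set $D_j=D_j\setminus R_j$. In either case, if $|D_j|\ge3$, let $R_j$ be any $\lfloor|D_j|/2\rfloor$ points of $D_j$ and propose again. Otherwise write $D_j=\{a,a'\}$, possibly with $a=a'$, and go to Step 3.
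3. Call **Explore** with $a$ appended to $A_j$ for that call only. If it returns **refuted**, select $a$. If it returns **pure**$(j)$, select $a'$. If it returns **pure**$(i)$ with $i\ne j$, return **pure**$(i)$.
4. Give the selected point to this copy of $L$ as a counterexample.

Every proposal covers $S$ and has at most $m$ clusters. An open side starts Step 2 with at most one cluster, so the first request within it is a split. Thus $D_j$ is defined before it is used, and it is never empty.

**Lemma 1.** *If* **Explore** *returns* **pure**$(j)$*, then side $j$ is guarded and $A_j$ is pure. If it returns* **refuted***, then its assumption is false.*

*Proof:* We use induction on the number $r=\sum_j(2-|A_j|)$ of free places in the lists. Recursive calls have $r-1$ free places, and there are no such calls when $r=0$.

The value **pure**$(j)$ can come from Step 2(b), where the merged clusters contain $A_j$. Otherwise it is passed up from a call with the same list $A_j$. This proves the first claim. In particular, if Step 3 is entered from Step 1, the call cannot return **pure**$(j)$, so $a'$ is not needed there.

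For the second claim, suppose the assumption is true. Every cluster on side $j$ contains a point with label $j$, so Step 2(a) does not occur. We show that every selected point is a true counterexample to $h$. Since $L$ cannot receive $M+1$ of these, the claim follows.

In Step 2(c), the set $A_j\cup\{x\}$ is not pure, so $y(x)\ne j=h(x)$.

In Step 2(d), the set $D_j$ is a subset of $H_j$ and always contains a point whose label is not $j$. After a split, this holds because $A_j\cup R_j\cup\{x\}$ is not pure. A merge shows that $A_j\cup R_j$ is pure, so only points with label $j$ are removed.

Finally, consider Step 3. If the call returns **refuted**, its assumption is false by induction. The only statement it adds to ours is $y(a)=j$, so $y(a)\ne j=h(a)$. If it returns **pure**$(j)$, then $a$ has the same label as the point already in $A_j$, namely $j$. The misclassified point of $D_j$ is therefore $a'$. □

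**Lemma 2.** *Let $\ell=\lceil\log m\rceil$. A call to* **Explore** *with $r$ free places ends after at most $(M+1)^r(M+2k\ell+3)$ queries.*

*Proof:* The first request within an open side gives $|D_j|\le m$. Each later one leaves at most $\lfloor|D_j|/2\rfloor+1$ points, so it reduces $|D_j|-2$ to at most half its value, rounded down. Hence each side receives at most $\ell$ requests that do not end Step 2, and Step 2 makes at most $k\ell+1$ queries. If all sides are guarded, it makes only one. The maximum number $T_r$ of queries therefore satisfies
$$T_0\le M+1,\qquad T_r\le(M+1)(k\ell+1+T_{r-1}).$$
The bound follows from $\sum_{i=1}^r(M+1)^i\le2(M+1)^r$. □

**Theorem 2.** *A family of labelings that has a label-free learner with bound $M$ can be clustered with $O((M+1)^{2k}(M+k\log m))$ overlapping proposals. For fixed $k$, the algorithm is efficient if the learner is.*

*Proof:* Call **Explore** with all lists empty. Its assumption is true and no side is guarded, so by Lemma 1 it cannot return. By Lemma 2 it ends within the stated number of queries, so the user must accept a proposal. The recursion has depth at most $2k$ and branching at most $M+1$, which gives the running time. □

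For two clusters we can do better by filling the first place in each list directly.

**Theorem 3.** *Let $k=2$, and suppose one target cluster is $c\cap S$ for some $c\in C$. If $C$ has a learner with bound $M$, then the target can be found with $O(M^3+M^2\log m)$ overlapping proposals. The algorithm is efficient if the learner is.*

*Proof:* Give label 1 to the points of $c$ and label 2 to the rest. Choose any $z\in S$, and run Step 2 with a single open side, taking $A=(z)$ and $H=S$. By the analysis of Step 2(d), within $\ell+1$ queries either the user accepts or we obtain points $a,a'$, one of which has a label different from that of $z$.

Now call **Explore** with the one-point lists $(A_1,A_2)$ equal to $(z,a)$, $(a,z)$, $(z,a')$ and $(a',z)$ in turn. Each call has two free places, so it makes $O(M^3+M^2\log m)$ queries. One of the four assumptions is true, and that call cannot return. □

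### 4.1 Halfspaces and Subspaces

**Corollary 1.** *With overlap, each of the following can be clustered efficiently.*

1. *Two clusters separated by a halfspace over $\{0,1\}^n$, with $\mathrm{poly}(n)$ queries.*
2. *Two clusters in the unit ball separated by a hyperplane through the origin with margin $\gamma$, with $O(\gamma^{-6}+\gamma^{-4}\log m)$ queries in any dimension. Here the running time is also polynomial in $1/\gamma$.*
3. *A subspace of $\mathbb F^n$ and its complement, with $O(n^3+n^2\log m)$ queries, where $\mathbb F$ is a finite field or $\mathbb Q$.*
4. *Any fixed number $k\geq 2$ of subspaces of $\mathbb F^n$, with $n^{O(k^2)}\log m$ queries.*

*Proof:* The first three parts follow from Theorem 3. Halfspaces over $\{0,1\}^n$ have an efficient learner with bound $\mathrm{poly}(n)$ [13]. The Perceptron algorithm has bound $1/\gamma^2$ [15]. A subspace is learned with bound $n$ by proposing the span of the counterexamples, which is the closure algorithm of [7].

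For the last part we build a label-free learner, using the lifting familiar from [18] and from the treatment of conjunctions in [5]. Let $\phi(x)=x^{\otimes(k-1)}$. Let $W_j$ be the span of $\phi(x)$ over past counterexamples $x$ on which the prediction was $j$. On a point $x$, predict any $j$ with $\phi(x)\notin W_j$.

Such a $j$ exists, because the true label qualifies. Indeed, for each $i\ne y(x)$, choose a linear form that vanishes on the $i$th subspace but not at $x$. The tensor product of these forms vanishes on $W_{y(x)}$ but not at $\phi(x)$. Every counterexample increases the dimension of some $W_j$, so $M\le kn^{k-1}$, and Theorem 2 applies. □

## 5 Lower Bounds for Small Overlap

We now show that Theorem 3 fails for partitions, and indeed whenever the overlap is much smaller than $m$.

Let $q=q(n)$ be an $n$-bit prime, and let $s$ be uniform in $\mathbb F_q^n$. An *LPN sample with noise rate $\eta$* is a pair $(a,b)$, where $a$ is uniform in $\mathbb F_q^n$. With probability $1-\eta$ it is noiseless, meaning that $b$ is set to $\langle a,s\rangle$. Otherwise $b$ is drawn uniformly from $\mathbb F_q$.

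**Assumption LPN$(\eta)$.** For every polynomial $m(n)$, no randomized polynomial-time algorithm distinguishes $m$ such samples, independent given $s$, from $m$ uniform elements of $\mathbb F_q^{n+1}$ with non-negligible advantage.

This is the usual Learning Parity with Noise assumption over large fields [9, 10]. Jain, Lin and Sahai [10] use it with $\eta=n^{-\delta}$. That version implies the assumption for every constant $\eta$, since noise can be added.

The *hyperplane problem* is the case $k=2$ in which $S\subset\mathbb F_q^{n+1}$ and one target cluster is the intersection of $S$ with a hyperplane through the origin.

**Theorem 4.** *Let $m\ge n$ be a polynomial in $n$. Let $\Delta$ and $\eta\le1/2$ be efficiently computable functions of $n$, and put*
$$\lambda=1+\left\lceil\frac{2\log m}{\log(1/\eta)}\right\rceil .$$
*Under* LPN$(\eta)$*, for all large $n$, every efficient algorithm for the hyperplane problem with overlap $\Delta$ needs more than $m/(80\lambda^24^\lambda\Delta)$ queries.*

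The difficulty is that the reduction must act as the user without knowing which points are on the hyperplane. It will know a random collection of points that are off the hyperplane, and will merge only those. It will split a cluster only on strong statistical evidence that the cluster also contains a point on the hyperplane.

Given samples $(a_i,b_i)$ for $i=1,\dots,m$, *mark* each one independently with probability $1/2$. In every unmarked sample, replace $b_i$ by a new uniform value. The resulting points form $S$. They are distinct except with negligible probability, and we ignore that event. The marks are hidden from the clustering algorithm. To *inspect* a point is to look at its mark, and a point is *fresh* until it has been inspected.

**Algorithm Simulate-User:** On each proposal, repeat the following step until it produces a request. Give up if another step is needed after $N=\lfloor m/(8\lambda^2\Delta)\rfloor$ steps have been performed in the whole interaction.

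- If some cluster has at least $\lambda$ fresh points, inspect $\lambda$ of them. If the first is unmarked and all the others are marked, ask to split that cluster.
- Otherwise, take two clusters that consist entirely of fresh points, and inspect all their points. If none is marked, ask to merge them.

All choices follow a fixed rule that does not look at the marks of fresh points.

*Proof of Theorem 4:* Let $Q=\lfloor N/(10\cdot4^\lambda)\rfloor=\lfloor m/(80\lambda^24^\lambda\Delta)\rfloor$. We may assume $Q\ge1$, so that $m\ge8\lambda^2$. Suppose an efficient algorithm $\mathcal A$ succeeds within $Q$ queries. Run it against **Simulate-User** for at most $Q$ queries, stopping early if it violates its time or overlap bound. We show that the event that the simulator gives up distinguishes LPN samples from uniform ones.

First, a step can always be carried out. Each step inspects at most $2\lambda$ points, so at most $m/(4\lambda\Delta)$ points are ever inspected. These lie in at most $m/(4\lambda)$ clusters of the current proposal. This is the only place where we use the bound on overlap. If every cluster has fewer than $\lambda$ fresh points, then covering the fresh points, of which there are at least $3m/4$, takes at least $3m/(4\lambda)$ clusters. So at least $m/(2\lambda)\ge2$ clusters are entirely fresh, and each has fewer than $\lambda$ points.

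Next, suppose the samples are uniform. Then $S$ is independent of the marks, and the marks of fresh points remain independent fair bits throughout. Given the past, each step produces a request with probability at least $4^{-\lambda}$. At most $Q$ requests are made, so the expected number of steps is at most $4^\lambda Q\le N/10$. By Markov's inequality, the simulator gives up with probability at most $1/10$.

Finally, suppose they are LPN samples. Call a point *clean* if it is marked and its sample was noiseless. Clean points lie on the hyperplane $b=\langle a,s\rangle$. Every other point has a uniform last coordinate, so with probability at least $1-m/q$ none of the others lies on it. Take the target defined by this hyperplane. With probability $1-o(1)$, its two clusters are nonempty and are exactly the clean and the unclean points.

In that case every merge request is legal, since unmarked points are unclean. A split request is legal unless all $\lambda-1$ marked points that triggered it are unclean. To bound the probability of this, condition on $s$, on $S$, on the set of clean points and on the coins of $\mathcal A$. Marked and unmarked unclean points have the same distribution. Hence the unclean points are still marked independently, each with probability
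$$\frac{\eta/2}{\eta/2+1/2}\le\eta .$$
The same remains true of fresh unclean points as the simulation proceeds. The probability that any step produces a split request triggered only by unclean points is therefore at most $N\eta^{\lambda-1}\le1/m$.

Consider the user who copies the simulator until it gives up or is about to make an illegal request, and who behaves in any legal way from then on. Against this user, $\mathcal A$ proposes the target within $Q$ queries with probability at least $1/2-o(1)$. The target admits no legal request, so by then the simulator must have given up or erred. It errs with probability $o(1)$, so it gives up with probability at least $1/2-o(1)$. The simulation takes polynomial time, which contradicts LPN$(\eta)$. □

**Corollary 2.** *Let $m\geq n$ be any polynomial in $n$. The hyperplane problem has an efficient algorithm that makes $O(n^3)$ overlapping proposals. If* LPN$(\eta)$ *holds for every constant $\eta>0$, then for every $\epsilon>0$ and all large $n$, every efficient algorithm with overlap $\Delta$ needs at least $m^{1-\epsilon}/\Delta$ queries. If* LPN$(n^{-\delta})$ *holds for some $\delta>0$, it needs $\Omega(m/\Delta)$ queries.*

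*Proof:* The upper bound is part 3 of Corollary 1. For the first lower bound, assume $\epsilon<1$ and take $\eta=2^{-\lceil5/\epsilon\rceil}$. Then $4^\lambda\le16m^{4\epsilon/5}$ and $\lambda=O(\log m)$. For the second, $\lambda$ is bounded by a constant that depends only on $\delta$ and the polynomial $m$. □

Our algorithm uses at most $m$ clusters per proposal. Taking $m$ to be a large power of $n$ shows that, under the same assumption, no efficient transformation can improve the factor $w$ in Theorem 1 to $w^{1-\epsilon}$.

## 6 Three Clusters

Theorem 3 needs only an ordinary learner, whereas Theorem 2 needs a label-free one. We now show that an ordinary learner, used as a black box, is not enough when $k=3$. The reason is that telling us that two points have different labels no longer determines one label from the other.

Let $G$ be a group of prime order $q$ with generator $g$. For each polynomial $f$ over $\mathbb F_q$ of degree less than $M$, let
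$$c_f=\{(u,g^{f(u)}):u\in\mathbb F_q\},$$
and let $P_M$ be the class of these concepts. It has an efficient learner with bound $M$. The learner predicts that only the counterexamples seen so far are positive until it has $M$ of them, and then applies Lagrange interpolation in the exponent. Peikert [16] showed that correcting errors in such data is hard for generic algorithms, and our choice of class comes from his work.

We use the generic group model [17, 14], in which an algorithm can multiply, invert and compare group elements but cannot otherwise examine them. If the group elements in $S$ are $g^{e_1},\dots,g^{e_m}$, each comparison is a *test* of whether
$$\alpha_0+\alpha_1e_1+\dots+\alpha_me_m=0$$
for coefficients in $\mathbb F_q$ known to the algorithm. We allow arbitrary tests and unlimited other computation. The learner above is generic. So is any algorithm, such as **Explore**, that uses the group elements only through this learner and its hypotheses.

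**Theorem 5.** *Let $M$ be large, $q\ge2^M$ and $M\le m\le2^{M/2}$. A generic algorithm that clusters $P_M$ for $k=3$ with at most $2^{M/5}$ tests needs $\Omega(m/\log m)$ queries, even if its proposals overlap.*

*Proof:* Identify the labels with $\mathbb Z_3$. Choose labels $y_1,\dots,y_m$ and polynomials $f_0,f_1,f_2$ independently and uniformly, and let the $j$th point be $(j,g^{f_{y_j}(j)})$. Except with probability $3m/q+3(2/3)^m=o(1)$, each point lies in exactly one of the three concepts and all three clusters are nonempty.

We first describe the user. Let $t=\lceil2\log m\rceil$ and $Q=\lfloor m/(4t)\rfloor$. The user inspects points one at a time, and may assign a point a *parent* inspected earlier. The *offset* of a point is its label minus that of its parent, or simply its label if it has no parent. As before, uninspected points are fresh. Each of the first $Q$ proposals is answered as follows.

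- If four fresh points occur as singleton clusters, inspect them, making the first the parent of the other three. Announce the offsets of those three. Two of the four points have equal labels; ask to merge the first such pair.
- Otherwise, do the following $t$ times. Choose a fresh point $x$ that shares a cluster with some point $x'\ne x$. Inspect $x'$, with no parent, if it is fresh. Then inspect $x$ with parent $x'$. Among these $t$ points $x$, choose uniformly one with nonzero offset. Announce it, and ask to split a cluster it shares with its parent.

All choices other than the uniform one follow a fixed rule that depends only on the proposals and announcements. Each round inspects at most $2t$ points, so at least $m/2\ge4$ points are always fresh and the required points exist. The requests are legal. The strategy fails only if all $t$ offsets in some round are zero, in which case the user continues in any legal way. This has probability at most $Q3^{-t}\le1/m$.

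Now fix the coins of the algorithm. Consider the *ideal* run, in which every test with $(\alpha_1,\dots,\alpha_m)\ne0$ is answered "no", stopped after $Q$ queries or when the allowed tests are exceeded. This run is independent of $f_0,f_1,f_2$. It agrees with the real run unless one of these answers is wrong. So it suffices to show that, given any sequence of announcements in which the user does not fail, a wrong answer has probability $o(1)$.

Fix such a sequence. It determines the tests, the order of inspection and the parents. Place the uninspected points last in the order, with no parents. Since parents precede their children, labelings correspond bijectively to offset vectors. The conditional probability of an offset vector is therefore proportional to a product with one factor per round. For a merge round, the factor is the indicator of the three announced offsets. For a split round, it is zero if the announced point has offset zero, and otherwise it is the reciprocal of the number of nonzero offsets among the $t$ points.

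It follows that any offset not announced in a merge round, given all the other offsets, takes each value with probability at most $1/2$. For a point without a parent, the offset is uniform. For the announced point of a split round, it is uniform on two values. For another of the $t$ points, let $v\ge1$ be the number of nonzero offsets among the remaining $t-1$. The three values then have weights $1/v$, $1/(v+1)$ and $1/(v+1)$, so the largest probability is $(v+1)/(3v+1)\le1/2$.

Group the four points of each merge round into a *block*, and let every other point be a block by itself. We have shown:

($*$) Given the labels in all earlier blocks, any specified point of a block takes any specified label with probability at most $1/2$.

Consider a test whose support $J=\{j\ge1:\alpha_j\ne0\}$ is nonempty. Let $u_j=(1,j,\dots,j^{M-1})\in\mathbb F_q^M$. Given the labels, the tested quantity is uniform in $\mathbb F_q$ unless
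$$\sum_{j:\,y_j=c}\alpha_ju_j=0\qquad\text{for every }c\in\mathbb Z_3.\tag{1}$$
Any $M$ of the vectors $u_j$ are linearly independent, so (1) requires $|J|>M$. Subtracting two instances of (1) also shows that two distinct labelings of $J$ that satisfy it differ in more than $M$ places.

Suppose then that $|J|>M$, and take the last $\lfloor M/4\rfloor$ blocks that meet $J$. They contain at most $M$ points. Once the labels in all blocks before the first of them are fixed, at most one way of labeling the rest of $J$ satisfies (1). Applying ($*$) to each of these blocks in turn shows that (1) has probability at most $2^{-\lfloor M/4\rfloor}$.

The probability that some test is answered wrongly is thus at most
$$2^{M/5}\left(2^{-\lfloor M/4\rfloor}+1/q\right)=o(1).$$
So with probability $1-o(1)$, none of the first $Q$ proposals of the real run is the target. □

## 7 Conclusions

We have shown that the choice between overlapping and disjoint proposals changes what can be clustered efficiently. With overlap and two target clusters, split and merge requests can replace counterexamples at polynomial cost. Without overlap, under LPN, an efficient algorithm may be unable to do much better than merging singletons. With three clusters, overlap no longer suffices for a black-box reduction from ordinary learning.

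Several questions remain. We do not know whether the factor $M^3$ in Theorem 3 is necessary, or whether the bound in Theorem 2 can be made polynomial in both $M$ and $k$. Theorem 5 applies only to generic algorithms, and it would be interesting to obtain its conclusion from a standard cryptographic assumption. Finally, our results do not decide whether three clusters, each a halfspace, can be found efficiently with overlap.
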